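# The Exact Worst-Case Cost of Inaccurate Predictions in Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a long-only player who receives stochastic predictions of the next market state and competes with a rival who receives different ones. When the rival's predictions take finitely many values, we show that the supremum of the rival's growth-rate advantage over all markets equals the *unique information* of Bertschinger, Rauh, Olbrich, Jost and Ay. The identity is exact for every horizon and every proportional transaction cost below 100%. It holds for independent finite-valued states, and maximising over their distribution gives the minimax regret on state sequences fixed by an adversary. A causal version covers arbitrary finite-valued processes when fees may depend on the pair of assets traded. Finally, if the player's predictions have known distributions bounded by one finite measure, we obtain expected regret $O(\sqrt T\log T)$, with transaction costs, against all measurable rules that use them to switch among finitely many given modes. For costs up to 25%, this rate is worst-case optimal up to the logarithm.

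## 1 Introduction

Investors usually act on forecasts, and would like to know how much the errors in those forecasts cost them. For the growth rate of wealth, the classical answer compares a forecast with no forecast. Kelly [17] showed that side information $Z$ about the outcome $S$ of a horse race raises the growth rate by the mutual information $I(S;Z)$. Barron and Cover [3] showed that no stock market pays more for it.

Online portfolio selection, which began with Cover [10], dispenses with a probabilistic model of prices. Batu and Taptagaporn [4] brought stochastic forecasts into this setting. Their player sees a randomly perturbed copy of the next price relatives, and competes with a greedy trader who sees them exactly. They bound the regret by tail integrals of the noise plus a "positioning error" due to transaction costs. For their strategy, this error can grow linearly however accurate the predictions are.

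This leaves two questions. Which measure of accuracy determines the growth lost by using one source of predictions instead of another? And must transaction costs add to that loss?

### 1.1 Our Contributions

We answer both questions exactly, in the worst case over markets. Let $S$ be a finite-valued market state, $Y$ the player's prediction, and $Z$ the finite-valued prediction of a rival. Let $\hat G$ and $G^*$ be their optimal expected log-wealths after $T$ independent steps. Our main result (Theorem 4) is that, for every $T$ and every transaction cost $c\in[0,1)$,

$$\sup_{\text{markets}}\big(G^*-\hat G\big)=T\cdot\min_Q I_Q(S;Z\mid Y),$$

where $Q$ ranges over the joint laws with the given $(S,Y)$ and $(S,Z)$ marginals. This minimum is the *unique information* of [6], a quantity introduced to decompose mutual information. If an adversary fixes the states in advance, the minimax regret against a known rival strategy is the same expression, maximised over the law of $S$. Neither answer depends on $c$. The worst markets contain assets tailored to the two sources, so in a given market the formula is an upper bound.

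We then go further in three directions.

- For i.i.d. states, unique information also governs the whole distribution of wealth to first order in the exponent, with a strong converse (Theorem 6).
- For arbitrary finite-valued processes and pair-dependent fees, the exact answer is a causal form of unique information (Theorem 7). Here fees can increase the value of a forecast.
- Suppose that the player's prediction distributions are known and bounded by a measure of mass $N$. Without knowing the rival's source, she can pay only the unique information at the empirical state distribution, plus $O(\sqrt{NT}\log T)$ for a fixed rival alphabet. The same rate holds against all measurable switching rules with a fixed number of modes (Theorem 8). It is optimal up to the logarithm for $c\le1/4$ (Theorem 10).

### 1.2 Related Work

Permuter, Kim and Weissman [20] extended the Barron–Cover bound to processes, where it becomes directed information. These results concern frictionless markets in which one investor knows everything that the other does. Applied conditionally on $Y$, the Barron–Cover bound gives the one-step upper bound in our identity. The converse needs a different argument, because horse races are no longer extremal (Section 4.1). Horse races with costs were studied in [16].

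Blackwell [8] characterised when one source is at least as good as another in every decision problem; see [13] for sequential experiments. Le Cam [18] quantified the comparison for bounded losses, using total variation. Bertschinger et al. [6] based unique information on Blackwell's theorem, and remarked that this argument determines when it vanishes but not its size. Theorem 4 recovers its size from a natural class of decision problems. Banerjee et al. [1] gave one-sided interpretations, through deficiencies and secret key rates. The double minimisation in (3) below appears in [2], convex duality for unique information is studied in [19], and the Gaussian case is solved in [22]. We are not aware of an earlier identification of unique information with a growth rate.

Cover and Ordentlich [11] compete with portfolios that depend on finite-valued side information. Bhatt, Ryu and Kim [7] allow continuous side information and rule classes of finite Natarajan dimension. Theorem 8 permits all measurable rules, memory and transaction costs. In return, it needs a known source and a rule chosen independently of the realised noise.

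Dividing wealth among strategies is standard [9, 10, 23]. Our proof of Lemma 9 also uses the volume argument of Blum and Kalai [9] and the device of guessing update times from [5]. Its likelihood weights are in the spirit of sequential compound decision rules [21].

## 2 Preliminaries

Logarithms are natural, $\Delta(\mathcal Z)$ is the set of distributions on $\mathcal Z$, and $\mathrm{KL}$ is relative entropy. We write $s^t=(s_1,\dots,s_t)$.

At the end of step $t\in[T]$, a *state* $s_t$ from a set $\mathcal S$ becomes public. A *market* has finitely many assets $i\in[m]$, with price relatives $x_t\in(0,\infty)^m$ that are known functions of $s^t$. The setting of [4] has $s_t=x_t$. Separating the two lets us compare markets driven by the same uncertainty.

### 2.1 Transaction Costs

A market also specifies fees $c_{ij}\in[0,1)$, with $c_{ii}=0$. Of each unit sent from asset $i$ to asset $j$, an amount $1-c_{ij}$ arrives. The market has *uniform cost* $c$ if $c_{ij}=c$ for all $i\ne j$, which is the flow model of [4, Section 5].

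A strategy chooses an initial portfolio $P_1$ free of charge. At each step $t\ge2$ it chooses a row-stochastic matrix $P_t$, and sends the fraction $P_t(i,j)$ of its holding in $i$ to $j$. Its final wealth is

$$W_T=\sum_{i^T}\Big[P_1(i_1)\prod_{t=2}^TP_t(i_{t-1},i_t)\Big]\Big[\prod_{t=1}^Tx_t(i_t)\prod_{t=2}^T(1-c_{i_{t-1}i_t})\Big].\tag{1}$$

For fixed $s^T$, the log-wealth is therefore bounded uniformly over strategies. A strategy may keep several accounts and pass holdings between them in kind at no cost, since their trades add up to a single feasible flow.

### 2.2 Problem Setting

A *source* assigns a distribution of predictions to each state. Before trading at step $t$, the player sees $y_t\sim\mathcal D_t(s_t)$ in a measurable space $\mathcal Y$, and the rival sees $z_t\sim\mathcal D_t^*(s_t)$ in $\mathcal Z$. Given the states, predictions are independent across steps, except in Section 3.4. Each investor's decision is a measurable function of the past states and that investor's own predictions so far. The regret is

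$$R=\log W_T^*-\log\hat W_T,$$

where $W_T^*$ and $\hat W_T$ are the wealths of the rival and the player. Its expectation does not depend on how the two streams are coupled. Adversarial states are fixed before any prediction is drawn.

We assume that, for each $t$, the laws $\mathcal D_t(s)$ have densities with respect to a common probability measure. Unless stated otherwise, $|\mathcal Z|=q<\infty$.

**Definition 1 (Unique Information [6]).** *For a finitely supported law $\pi$ on $\mathcal S$, let*

$$U_\pi(\mathcal D^*,\mathcal D)=\inf_Q I_Q(S;Z\mid Y),\qquad \delta(\mathcal D^*,\mathcal D)=\sup_\pi U_\pi(\mathcal D^*,\mathcal D),$$

*where $Q$ ranges over the joint laws under which $S\sim\pi$ and, given $S$, we have $Y\sim\mathcal D(S)$ and $Z\sim\mathcal D^*(S)$.*

For a kernel $h:\mathcal Y\to\Delta(\mathcal Z)$, a law $D$ on $\mathcal Y$ and a law $p$ on $\mathcal Z$, define

$$\ell(h;D,p)=\inf\Big\{\mathbb E_{y\sim D}\,\mathrm{KL}\big(k(y)\,\|\,h(y)\big)\ :\ \mathbb E_{y\sim D}\,k(y)=p\Big\}.\tag{2}$$

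This is the cost of tilting $h$ into a kernel $k$ whose output has law $p$. A coupling $Q$ is described by the conditional law $k(s,y)$ of $Z$, and

$$\mathbb E\,\mathrm{KL}\big(k(S,Y)\,\|\,h(Y)\big)=I_Q(S;Z\mid Y)+\mathbb E\,\mathrm{KL}\big(\mathbb E[k\mid Y]\,\|\,h(Y)\big).$$

Minimising over $k$ and $h$ gives

$$U_\pi(\mathcal D^*,\mathcal D)=\inf_h\sum_s\pi(s)\,\ell\big(h;\mathcal D(s),\mathcal D^*(s)\big).\tag{3}$$

**Definition 2 (Splitting Strategy).** *Fix a rival strategy and kernels $h_t(\cdot\mid z^{t-1},s^{t-1},y^t)$. The player keeps one account for each possible history of rival predictions. At step $t$ she divides the holdings of account $z^{t-1}$, in kind, among the accounts $z^t$ in the proportions $h_t$. Each account then trades as the rival would after seeing $z^t$.*

Write $H(z^T)=\prod_th_t(z_t\mid z^{t-1},s^{t-1},y^t)$. By linearity,

$$\hat W_T=\mathbb E_{z^T\sim H}\,W_T^*(z^T).\tag{4}$$

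For infinite $\mathcal Z$, the same definition applies with flows integrated over accounts.

## 3 Main Results

We first bound the regret of splitting strategies and show that no strategy has a better worst-case guarantee. We then treat the distribution of regret, predictions with memory, and rivals whose source is unknown.

### 3.1 Expected-Regret Bound

**Theorem 3.** *Let each kernel $h_t:\mathcal Y\to\Delta(\mathcal Z)$ be chosen as a function of $s^{t-1}$ and applied to $y_t$. Here $\mathcal Z$ may be infinite. For every market, rival strategy and sequence $s^T$, the splitting strategy satisfies*

$$\mathbb E[R]\le\sum_{t=1}^T\ell\big(h_t;\mathcal D_t(s_t),\mathcal D_t^*(s_t)\big).$$

*Proof.* By (4) and Jensen's inequality, every law $K$ on $\mathcal Z^T$ satisfies

$$\log\hat W_T\ge\mathbb E_{z^T\sim K}\log W_T^*(z^T)-\mathrm{KL}(K\,\|\,H).\tag{5}$$

Take $k_t$ feasible in (2) at step $t$, and let $K$ be the product of the laws $k_t(y_t)$. Since the $y_t$ are independent, the average of $K$ over $y^T$ is the product of the laws $\mathcal D_t^*(s_t)$. The first term on the right of (5) therefore has expectation $\mathbb E\log W_T^*$. Also $\mathrm{KL}(K\|H)=\sum_t\mathrm{KL}(k_t(y_t)\|h_t(y_t))$. Take expectations and optimise over the $k_t$. □

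There is no positioning error, because every account is correctly positioned for the history that it follows.

### 3.2 Exact Regret for Every Transaction Cost

For random states, let $G^*$ and $\hat G$ be the suprema of $\mathbb E\log W_T^*$ and $\mathbb E\log\hat W_T$ over the respective strategies.

**Theorem 4.** *Let $|\mathcal Z|=q<\infty$, and fix $T\ge1$ and $c\in[0,1)$.*

*(a) If the states are independent, with finitely supported laws $\pi_t$, then*

$$\sup_{\text{market}}\big(G^*-\hat G\big)=\sum_{t=1}^TU_{\pi_t}(\mathcal D_t^*,\mathcal D_t).$$

*(b) For adversarial states,*

$$\sup_{\text{market, rival}}\ \inf_{\text{player}}\ \sup_{s^T}\ \mathbb E[R]=\sum_{t=1}^T\delta(\mathcal D_t^*,\mathcal D_t).$$

*Both identities hold whether the supremum ranges over all markets or only over those with $2q$ assets and uniform cost $c$.*

The idea is that the exponentiated Lagrange multipliers of the coupling problem are the payoffs of the worst market. We state this in a form that we can reuse.

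**Lemma 5.** *Let $S$ be a finite-valued random variable on a probability space, let $\mathcal Z$ be finite, and let $p_s\in\Delta(\mathcal Z)$ for each value $s$. Let $\mathcal H$ be a non-empty convex set of $\Delta(\mathcal Z)$-valued random variables that is closed in $L^2$. Then*

$$\min_{\substack{h\in\mathcal H\\ k:\ \mathbb E[k\mid S]=p_S}}\mathbb E\,\mathrm{KL}(k\|h)=\sup_a\Big\{\mathbb E\langle p_S,\log a(S)\rangle-\sup_{h\in\mathcal H}\mathbb E\log\langle h,a(S)\rangle\Big\},$$

*where $k$ is $\Delta(\mathcal Z)$-valued and $a(s)\in(0,\infty)^{\mathcal Z}$. The minimum, possibly infinite, is attained.*

*Proof.* Regard the left side as a function $\phi$ of the finite array $(p_s)$, equal to $+\infty$ on infeasible arrays. It is non-negative and finite somewhere. It is convex by joint convexity of $\mathrm{KL}$.

For finite $v$, the pairs $(k,h)$ with $h\in\mathcal H$ and $\mathbb E\,\mathrm{KL}(k\|h)\le v$ form a bounded convex set in $L^2$. This set is closed by Fatou's lemma, and hence weakly compact. The map $k\mapsto\mathbb E[k\mid S]$ is weakly continuous. Thus the minimum is attained and $\phi$ has closed sublevel sets.

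By the Fenchel–Moreau theorem, $\phi(p)=\sup_\lambda\{\mathbb E\langle p_S,\lambda_S\rangle-\phi^*(\lambda)\}$, where

$$\phi^*(\lambda)=\sup_{h\in\mathcal H}\sup_k\mathbb E\big[\langle k,\lambda_S\rangle-\mathrm{KL}(k\|h)\big]=\sup_{h\in\mathcal H}\mathbb E\log\langle h,e^{\lambda_S}\rangle.$$

The last step is the Gibbs variational formula, with maximiser $k(z)\propto h(z)e^{\lambda_S(z)}$. Put $a=e^\lambda$. □

Taking $\mathcal H$ to be all kernels $h(Y)$ shows that the infima in Definition 1 and (3) are attained. Taking $S$ constant and $\mathcal H$ a singleton gives

$$\ell(h;D,p)=\sup_{a\in(0,\infty)^q}\big\{\langle p,\log a\rangle-\mathbb E_{y\sim D}\log\langle h(y),a\rangle\big\}.\tag{6}$$

*Proof of Theorem 4. Upper bounds.* For (a), use the minimisers of (3) in Theorem 3, average over the states, and take the supremum over rival strategies.

For (b), it suffices to find, for each step, one kernel $h$ with $\ell(h;\mathcal D(s),\mathcal D^*(s))\le\delta$ for all $s$. Let $\mu$ be a probability measure dominating the laws $\mathcal D(s)$. The kernels form a weakly compact convex subset of $L^2(\mu;\mathbb R^q)$. For a finitely supported law $\nu$ on pairs $(s,a)$, put

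$$f(h,\nu)=\mathbb E_{(s,a)\sim\nu}\big[\langle\mathcal D^*(s),\log a\rangle-\mathbb E_{y\sim\mathcal D(s)}\log\langle h(y),a\rangle\big].$$

This real-valued function is affine in $\nu$. It is convex and norm-continuous in $h$, hence weakly lower semicontinuous. Fan's theorem [12] allows the exchange of minimum and supremum for a convex–concave function that is lower semicontinuous on a compact minimising domain. Together with (6), it gives

$$\min_h\sup_s\ell\big(h;\mathcal D(s),\mathcal D^*(s)\big)=\min_h\sup_\nu f(h,\nu)=\sup_\nu\min_hf(h,\nu)\le\delta.$$

The last inequality is (3), applied to the state marginal of $\nu$.

*Lower bounds.* Draw $s_t\sim\pi_t$ independently, and fix $\varepsilon>0$. By Lemma 5, there are positive payoff vectors $a_t=a_t(s_t)$ with

$$\mathbb E\log a_t(z_t)-\sup_h\mathbb E\log\langle h(y_t),a_t\rangle\ge U_{\pi_t}(\mathcal D_t^*,\mathcal D_t)-\varepsilon,\tag{7}$$

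where $a_t(z_t)$ denotes the coordinate $z_t$ of this vector. Set all payoffs to 1 outside the support of $\pi_t$, and let $\alpha>0$ be the smallest payoff at any step.

The market has two banks of $q$ assets, which are *active* and *idle* in alternation. At step $t$ the active bank has price relatives $a_t$. Each idle asset has price relative $\eta=(1-c)^2\alpha$. The rival puts everything in active asset $z_t$, and obtains

$$W_T^*=(1-c)^{T-1}\prod_ta_t(z_t).$$

Now consider any player. After trading at step $t$, let $u_t\in\mathbb R_+^q$ be her active holdings and $v_t$ her total idle holding. Put

$$M_t=\|u_t\|_1+(1-c)v_t,\qquad b_t=\frac{u_t+(1-c)v_t\,e_1}{M_t}\in\Delta(\mathcal Z),$$

where $e_1$ is the first unit vector. By the choice of $\eta$,

$$\langle u_t,a_t\rangle+\frac{\eta v_t}{1-c}\le M_t\langle b_t,a_t\rangle.$$

The quantity $M_t$ values active assets at $1$ and idle assets at $1-c$, so no trade can increase it. The banks exchange roles after each step, and hence

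$$M_{t+1}\le(1-c)\langle u_t,a_t\rangle+\eta v_t\le(1-c)M_t\langle b_t,a_t\rangle.$$

We also have $M_1\le1$ and $\hat W_T=\langle u_T,a_T\rangle+\eta v_T\le M_T\langle b_T,a_T\rangle$. The fees therefore cancel, leaving

$$R\ge\sum_t\big(\log a_t(z_t)-\log\langle b_t,a_t\rangle\big).\tag{8}$$

Given the past, $b_t$ is a function of $y_t$, and $(s_t,y_t)$ is independent of that past. So (7) gives $\mathbb E[R]\ge\sum_tU_{\pi_t}-T\varepsilon$ for every player, which proves (a). For (b), bound the supremum over $s^T$ from below by this average, and optimise over the $\pi_t$. □

When $\mathcal Y$ is also finite, we may exchange the two investors. Under every coupling, $I(S;Z\mid Y)-I(S;Y\mid Z)=I(S;Z)-I(S;Y)$. Thus the rival's worst-case advantage minus the player's is exactly the difference of their growth rates in Kelly's horse race.

### 3.3 Deviation-of-Regret Bounds

The next result shows that the threshold does not depend on taking expected logarithms. A head start of about $e^{TU}$ lets the player match the rival's whole wealth distribution, and a smaller exponent can fail with probability tending to one.

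**Theorem 6.** *Let the sources be constant in time and the states i.i.d. with finitely supported law $\pi$. Put $U=U_\pi(\mathcal D^*,\mathcal D)$ and fix $\varepsilon>0$. There is a sequence $\beta_T\to0$, depending only on these data, for which the following hold.*

*(a) For every market and rival strategy, some splitting strategy satisfies, for all $v>0$,*

$$\Pr\big[\hat W_T\ge ve^{-T(U+\varepsilon)}\big]\ge\Pr[W_T^*\ge v]-\beta_T.$$

*(b) For every $c\in[0,1)$, there are a market with uniform cost $c$ and a rival strategy such that every player has $\Pr[R\ge T(U-\varepsilon)]\ge1-\beta_T$, however the streams are coupled.*

*Proof.* (a) Take an optimal pair $(h,k)$ for (3), split with $h$, and couple the streams by drawing $z_t\sim k(s_t,y_t)$. The variables

$$\iota_t=\log\frac{k(z_t\mid s_t,y_t)}{h(z_t\mid y_t)}$$

are i.i.d. and integrable, with mean $U$. By (4), $\mathbb E[e^{R-\sum_t\iota_t}\mid s^T,y^T]\le1$. Markov's inequality gives

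$$\Pr[R>T(U+\varepsilon)]\le e^{-T\varepsilon/2}+\Pr\Big[\sum_t\iota_t>T(U+\varepsilon/2)\Big].$$

The right side tends to zero and does not involve the market, which proves (a).

(b) Use the two-bank market, with the same payoff function at each step and slack $\varepsilon/2$ in (7). By weak compactness, the supremum in (7) is attained at some $h^\circ$. Its first-order condition says that $\mathbb E[\langle h(y_t),a_t\rangle/\langle h^\circ(y_t),a_t\rangle]\le1$ for every $h$. Hence $\prod_t\langle b_t,a_t\rangle/\langle h^\circ(y_t),a_t\rangle$ has mean at most one, and exceeds $e^{T\varepsilon/4}$ with probability at most $e^{-T\varepsilon/4}$. Substitute this into (8), and apply the law of large numbers separately to $\sum_t\log a_t(z_t)$ and $\sum_t\log\langle h^\circ(y_t),a_t\rangle$. □

### 3.4 Predictions with Memory

We now let $(S^T,Y^T)$ and $(S^T,Z^T)$ be arbitrary finite-valued processes with the same state marginal. In particular, predictions may concern the distant future.

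**Theorem 7.** *Taking the supremum over all markets, with pair-dependent fees,*

$$\sup_{\text{market}}\big(G^*-\hat G\big)=\min_Q\sum_{t=1}^TI_Q\big(Z_t\,;\,S^T,Y^T\mid Z^{t-1},S^{t-1},Y^t\big),$$

*where $Q$ ranges over the joint laws with the given $(S^T,Y^T)$ and $(S^T,Z^T)$ marginals.*

*Proof.* Let $\mathcal H$ consist of the laws $H$ arising from Definition 2. These are exactly the random laws on $\mathcal Z^T$ whose marginal on $z^t$ is a function of $(S^{t-1},Y^t)$ for every $t$. Indeed, the kernels $h_t$ can be recovered as ratios of successive marginals. So $\mathcal H$ is closed and convex.

For a coupling $Q$, let $K$ be the conditional law of $Z^T$ given $(S^T,Y^T)$. By the chain rule, $\mathbb E\,\mathrm{KL}(K\|H)$ is minimised by taking $h_t=Q(Z_t=\cdot\mid Z^{t-1},S^{t-1},Y^t)$, and its minimum is the sum in the statement. The upper bound now follows from (5).

For the lower bound, apply Lemma 5 with state $S^T$ and alphabet $\mathcal Z^T$. It gives payoffs $a=a(S^T)$ for which

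$$\mathbb E\log a(Z^T)-\sup_{H\in\mathcal H}\mathbb E\log\langle H,a\rangle$$

is within $\varepsilon$ of the claimed value. Scale them to lie in $[\alpha,1]$, with $\alpha>0$.

Fix $\eta\in(0,1)$, and create one asset for each word over $\mathcal Z$ of length between $1$ and $T$. Moving from a word to an extension of it is free, and moving to any other word has fee $1-\eta$. At step $t$, words of length other than $t$ have price relative $\eta$. Words of length $t$ have price relative $1$ if $t<T$, and price relatives $a$ if $t=T$. By holding the word $Z^t$ at step $t$, the rival earns $a(Z^T)$.

In the player's sum (1), every path not of the form $(z^1,z^2,\dots,z^T)$ contains a factor $\eta$. Such paths contribute at most $\eta$ in total. The weights of the remaining paths are products of substochastic kernels, which can be completed to some $H\in\mathcal H$. Hence

$$\hat W_T\le\langle H,a\rangle+\eta\le(1+\eta/\alpha)\langle H,a\rangle.$$

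Let $\eta$ and then $\varepsilon$ tend to zero. □

When $Y$ is trivial, the formula is the directed information from $Z^T$ to $S^T$. So the bound of [20] survives arbitrary proportional fees.

With two informative sources, fees can matter. Let $T=2$, let $S_1$ be constant, and let $S_2$ be a fair bit that the rival learns before step 1 and the player before step 2. The rival has no advantage in any frictionless market, but Theorem 7 gives $\log2$.

### 3.5 Sublinear Regret Against All Switching Rules

We return to adversarial states, with a fixed source $\mathcal D$ known to the player. Call $\mathcal D$ *$N$-bounded* if each $\mathcal D(s)$ has a density $w_s\le1$ with respect to one measure $\mu$ of mass at most $N$. A source with $N$ possible outputs is $N$-bounded, and so are many continuous sources (Section 4.2). This is the condition underlying maximal leakage [15] and smoothed adversaries [14].

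Fix any strategy whose input is a sequence of *modes* $j_t\in[n]$, for example "hold asset $j_t$". A *switching rule* drives it by $j_t=g(j_{t-1},y_t)$, where $j_0=1$ and $g$ is any measurable map. The strategy of [4], with ties broken towards a single asset, is such a rule with $m+1$ modes.

**Theorem 8.** *Let $\mathcal D$ be $N$-bounded, let $T\ge\max\{2,N\}$ and $q,n\ge2$, and fix any market.*

*(a) For each rival strategy there is one player who satisfies, for every source $\mathcal D^*$ with $q$ outputs and every sequence $s^T$ with empirical distribution $\hat\pi$,*

$$\mathbb E[R]\le T\,U_{\hat\pi}(\mathcal D^*,\mathcal D)+5q\sqrt{NT}\log(qT).$$

*(b) For each strategy with $n$ modes there is one player who satisfies, against every switching rule and on every sequence $s^T$,*

$$\mathbb E[R]\le5n^2\sqrt{NT}\log(nT).$$

The best kernel may be an arbitrary measurable function, and it is never revealed to the player. We show that a short advice string suffices to imitate it.

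**Lemma 9.** *Under these assumptions, there are a law $\rho$ on a finite set of strings $\omega$, and kernels $h_t^\omega$ determined by $\omega$ and $s^{t-1}$, with the following property. For every $s^T$ and every kernel $h$, some $\omega$ satisfies, for all $p_1,\dots,p_T\in\Delta(\mathcal Z)$,*

$$\log\frac1{\rho(\omega)}+\sum_t\ell\big(h_t^\omega;\mathcal D(s_t),p_t\big)\le\sum_t\ell\big(h;\mathcal D(s_t),p_t\big)+5q\sqrt{NT}\log(qT).$$

*Proof.* Let $\mathcal A=\{\frac1{qT},\frac2{qT},\dots,1\}^q$ and $\Lambda=q\log(qT)$. Under $\rho$, the letters $\omega_1,\dots,\omega_T$ are independent. Each is blank with probability $T/(T+1)$, and is otherwise uniform on $\mathcal A$. Let $J$ be the set of non-blank times. Then

$$\log(1/\rho(\omega))\le1+|J|\big(\log(T+1)+\Lambda\big)\le1+\tfrac32\Lambda|J|.\tag{9}$$

With $db$ the uniform probability measure on $\Delta(\mathcal Z)$, define

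$$F_t(b,y)=\prod_{r\in J,\ r<t}\langle b,\omega_r\rangle^{w_{s_r}(y)},\qquad \bar b_t(y)=\frac{\int bF_t(b,y)\,db}{\int F_t(b,y)\,db},\qquad h_t^\omega=\frac{T}{T+1}\Big(\bar b_t+\frac{\mathbf 1}{qT}\Big).$$

Fix $y$ and $u\in\Delta(\mathcal Z)$. Since $w_{s_t}(y)\le1$, Jensen's inequality gives, for $t\in J$,

$$\int F_{t+1}(b,y)\,db\le\langle\bar b_t(y),\omega_t\rangle^{w_{s_t}(y)}\int F_t(b,y)\,db.$$

The set $\frac T{T+1}u+\frac1{T+1}\Delta(\mathcal Z)$ has measure $(T+1)^{1-q}$, and on it $F_{T+1}(b,y)\ge F_{T+1}(u,y)/e$. Telescoping, we get

$$\sum_{t\in J}w_{s_t}(y)\log\frac{\langle u,\omega_t\rangle}{\langle\bar b_t(y),\omega_t\rangle}\le1+(q-1)\log(T+1)\le\Lambda.\tag{10}$$

We now choose $\omega$ one letter at a time. Put $\tau=\Lambda\sqrt{N/T}$ and

$$\gamma_t=\max_{a\in\mathcal A}\ \mathbb E_{y\sim\mathcal D(s_t)}\log\frac{\langle h(y),a\rangle}{\langle\bar b_t(y),a\rangle}.$$

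Let $\omega_t$ be a maximiser if $\gamma_t>\tau$, and blank otherwise. Take $u=h(y)$ in (10) and integrate against $\mu$. This gives $\sum_{t\in J}\gamma_t\le N\Lambda$, and therefore

$$|J|\le\sqrt{NT},\qquad\sum_{t=1}^T\gamma_t\le N\Lambda+T\tau\le2\Lambda\sqrt{NT}.\tag{11}$$

The expression in (6) is invariant under scaling of $a$, so take any positive $a$ with largest entry 1. Round its entries up to obtain $a'\in\mathcal A$. Then $\langle h,a\rangle\le\langle h,a'\rangle$, while

$$\langle h_t^\omega,a\rangle\ge\frac T{T+1}\Big(\langle\bar b_t,a\rangle+\frac1{qT}\Big)\ge\frac T{T+1}\langle\bar b_t,a'\rangle.$$

By (6), it follows that

$$\ell(h_t^\omega;\mathcal D(s_t),p_t)\le\ell(h;\mathcal D(s_t),p_t)+\gamma_t+1/T.$$

Sum over $t$ and use (9) and (11). The total excess is at most $2+\frac72\Lambda\sqrt{NT}\le5\Lambda\sqrt{NT}$. □

*Proof of Theorem 8.* (a) Give a fraction $\rho(\omega)$ of the initial wealth to the splitting strategy with kernels $h_t^\omega$. Apply Theorem 3 to the account selected by Lemma 9, with $p_t=\mathcal D^*(s_t)$ and with $h$ minimising (3) at $\hat\pi$.

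(b) Take $\mathcal Z=[n]$. Use one string $\omega(j)$ for each mode, and divide the initial wealth according to $\prod_j\rho(\omega(j))$. An account whose last mode is $j$ splits according to $h_t^{\omega(j)}(y_t)$.

Fix $g$ and $s^T$, and let $p_t^j$ be the law of $g(j,y_t)$. The deterministic kernel $g(j,\cdot)$ has zero cost (2) for these targets. Write $\ell_t^j=\ell(h_t^{\omega(j)};\mathcal D(s_t),p_t^j)$. By Lemma 9, we can choose each $\omega(j)$ so that

$$\log\frac1{\rho(\omega(j))}+\sum_t\ell_t^j\le5n\sqrt{NT}\log(nT).$$

Let $k_t^j$ attain $\ell_t^j$, and apply (5) with $K(j^T)=\prod_tk_t^{j_{t-1}}(j_t\mid y_t)$. The average of $K$ over $y^T$ is $\prod_tp_t^{j_{t-1}}(j_t)$, which is the law of the rule's modes. Under this coupling, $j_{t-1}$ is independent of $y_t$. So the chain rule gives

$$\mathbb E\,\mathrm{KL}(K\|H)=\sum_t\mathbb E\,\ell_t^{j_{t-1}}\le\sum_j\sum_t\ell_t^j.$$

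Summing the previous bound over $j$ completes the proof. □

Memoryless rules in frictionless markets are easier. Inequality (10) holds for any positive vectors, so we may take $q=m$ and $\omega_t=x_t$ at every step. The portfolio $\bar b_t(y_t)$ then has expected regret at most $N(1+(m-1)\log(T+1))$ against every measurable map from predictions to portfolios. Once a rule can keep its previous position, the square root is necessary.

**Theorem 10.** *Let $N\ge2$, $T\ge\max\{8,N\}$ and $c\le1/4$. There are an $N$-bounded source and a two-asset market with uniform cost $c$ in which every player has $\mathbb E[R]\ge\sqrt{NT}/50$, on some state sequence, against some switching rule that holds asset $j_t$.*

*Proof.* Take $\kappa=\lfloor\sqrt{NT}/4\rfloor\ge\sqrt{NT}/8$ blocks, each of length $B=\lfloor T/\kappa\rfloor\ge4$. The state records the block and the current price relatives. Throughout block $i$, the prediction is $i$ with probability $3/B$ and is $0$ otherwise. At leftover steps it is $0$. The source is $N$-bounded, because

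$$1+3\kappa/B\le1+6\kappa^2/T\le1+3N/8\le N.$$

All price relatives are 1, except at the last step of each block. There a fair coin selects a winning asset, with price relative 1, and the other asset has price relative $1/8$. The coin is independent of everything the player has seen. By Jensen's inequality, her expected log-wealth is at most $\kappa\log(9/16)$.

Given the coins, consider the rule that keeps its mode on prediction $0$ and moves to the winner of block $i$ on prediction $i$. It trades at most once per block. It misses the winner with probability at most $(1-3/B)^B\le e^{-3}$. Averaged over the coins, the regret is thus at least

$$\kappa\Big(\log\tfrac34-e^{-3}\log8-\log\tfrac9{16}\Big)>0.18\,\kappa\ge\sqrt{NT}/50.$$

Some outcome of the coins attains at least this average. □

This rule can also be viewed as a fixed strategy reading three symbols: keep, move to 1, and move to 2. The symbols are functions of $y_t$, so their unique information is zero. Hence the second term of Theorem 8(a) is also optimal up to the logarithm when $q=3$.

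## 4 Special Cases for the Distributions of Predictions

### 4.1 Finite-Valued Predictions

Suppose that $\mathcal S$ is a finite set of price vectors and the rival sees $z_t=s_t$, as the greedy benchmark of [4] does. Then $U_\pi$ is the conditional entropy of $S$ given $Y$. If every state can be decoded from $y_t$ with error probability at most $\epsilon_t\le1/2$, then Theorem 4 and Fano's inequality give a player with

$$\mathbb E[R]\le\sum_t\big(\mathsf H_2(\epsilon_t)+\epsilon_t\log|\mathcal S|\big),$$

where $\mathsf H_2$ is binary entropy. This is sublinear whenever $\epsilon_t\to0$, for any fees. It does not contradict the linear lower bound of [4], which concerns one particular strategy.

The following example shows that horse races can rank two sources in the opposite order to a stock market. Let $S$ be a fair bit. The player sees $S$ with probability $1/4$ and otherwise sees nothing. The rival sees a bit that equals $S$ with probability $3/4$. The player wins the horse race, since $I(S;Y)\approx0.173$ and $I(S;Z)\approx0.131$.

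Now let asset $z\in\{0,1\}$ pay 2 if $S=z$ and 1 otherwise. The rival earns $\frac34\log2$ by following his prediction, while the player earns at most $\frac14\log2+\frac34\log\frac32$. The rival leads by $\frac14\log\frac{32}{27}$.

No market gives him more. To see this, couple the sources so that $Z=S$ when the player is informed, and $Z=S$ with probability $2/3$ otherwise. Then $I(S;Z\mid Y)=\frac34(\log2-\mathsf H_2(\frac13))=\frac14\log\frac{32}{27}$.

### 4.2 Log-Uniform, Log-Linear and Log-Normal Predictions

Let $s_t\in\mathbb R^d$ be the log-returns of $d$ underlying assets. A market may contain these assets and any positive claims on them. Let $y_t=s_t+\sigma_t\xi_t$ and $z_t=s_t+\sigma_t^*\xi_t^*$. The coordinates of each noise vector are independent, and all follow the same one of the three laws considered in [4]: uniform on $[-1,1]$, triangular on $[-1,1]$, or standard normal.

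**Theorem 11.** *Let $\sigma_t\ge\sigma_t^*>0$. In the uniform and triangular cases, assume also that $\sigma_t/\sigma_t^*$ is an integer. Over all markets, or over those with any given uniform cost $c\in[0,1)$, the minimax regret of Theorem 4(b) equals*

$$d\sum_{t=1}^T\log\frac{\sigma_t}{\sigma_t^*}.$$

*Proof.* We drop the index $t$. Let $f$ and $f^*$ be the densities of $\sigma\xi$ and $\sigma^*\xi^*$. Their differential entropies satisfy $\mathsf H(f)-\mathsf H(f^*)=d\log(\sigma/\sigma^*)$.

In each case $\sigma\xi$ has the law of $\sigma^*\xi^*+\zeta$ for an independent vector $\zeta$. For normal noise, $\zeta$ is normal. For uniform noise, each coordinate of $\zeta$ is uniform on $\sigma/\sigma^*$ equally spaced points. The triangular case follows, since a triangular variable is a sum of two independent uniform ones.

Couple the predictions by $y=z+\zeta$. Let $h(y)$ be the law of $y-\zeta'$, where $\zeta'$ is a fresh copy of $\zeta$. The conditional law of $z$ given $(s,y)$ has density $f^*(z-s)/f(y-s)$ with respect to $h(y)$. Hence $\ell\le\mathsf H(f)-\mathsf H(f^*)$ at every state, and Theorem 3 gives the upper bound.

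For the lower bound, let the rival keep only the cell $[Z]$ of a finite partition of $\mathbb R^d$. Theorem 4 then applies, and the chain rule gives $U_\pi\ge I(S;[Z])-I(S;Y)$. Taking the supremum over partitions yields $I(S;Z)-I(S;Y)$.

Let $\pi$ run through the laws of normalised sums of random sign vectors, scaled to have covariance $vI$. These laws are finitely supported and converge weakly to $\mathcal N(0,vI)$, whose entropy we denote by $\psi(v)$. Mutual information is weakly lower semicontinuous, and adding independent noise does not decrease entropy. Therefore

$$\liminf I(S;Z)\ge\psi(v)-\mathsf H(f^*).$$

Normal laws maximise entropy for a given covariance, so $I(S;Y)\le\psi(v+\sigma^2)-\mathsf H(f)$. Finally, $\psi(v+\sigma^2)-\psi(v)=\frac d2\log(1+\sigma^2/v)$ tends to zero as $v\to\infty$. □

For example, let the noise be normal and let both forecasters improve over time, with $\sigma_t=t^{-1/2}$ and $\sigma_t^*=(t+r)^{-1/2}$ for an integer head start $r$. The minimax regret is exactly $\frac d2\log\binom{T+r}{r}$, whatever the transaction cost.

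These families also fall under Theorem 8 when $\sigma$ is fixed and $s_t\in[-B,B]^d$. Each one-dimensional noise density is unimodal with maximum at most $1/\sigma$. Integrating $\sup_sf(y-s)$ shows that we may take $N=(1+2B/\sigma)^d$.

## 5 Portfolio Computation

When all alphabets are finite, the minimax kernel $h$ and the value $\delta$ are obtained from a convex program in $r$ and the kernels $h$ and $k$:

$$\begin{aligned}
\min\quad&r\\
\text{subject to}\quad&\sum_{y,z}\mathcal D(y\mid s)\,k(z\mid s,y)\log\frac{k(z\mid s,y)}{h(z\mid y)}\le r&&\forall s,\\
&\sum_y\mathcal D(y\mid s)\,k(z\mid s,y)=\mathcal D^*(z\mid s)&&\forall s,z.
\end{aligned}$$

The first constraints bound the tilting cost at each state. The second ensure that the tilted kernel reproduces the rival's source. The program involves neither prices, fees nor the rival's strategy, so it is solved once for each pair of sources.

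Definition 2 nominally uses $q^t$ accounts. Suppose, however, that the rival has $n$ internal states, and that its matrix $P_t$ and its next internal state depend only on the current internal state, $z_t$ and $s^{t-1}$. Accounts in the same internal state can then be merged, because they split and trade in the same proportions. The player stores $n$ holding vectors and, given the rival's matrices, uses $O(nqm^2)$ arithmetic operations per step. This covers the greedy benchmark of [4] on a finite set of price vectors.

The players of Theorem 8 use exponentially many advice strings. We do not know whether their guarantees can be achieved in polynomial time.
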